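# Diffusion models beyond Gaussian distributions: Exact Wasserstein initialization errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model starts its backward SDE, or its probability flow ODE, from white noise rather than from the law of the noised data at the horizon $T$. For centered Gaussian data, Pierret and Galerne computed the resulting 2-Wasserstein errors and proved that the SDE error never exceeds the ODE error. We remove the Gaussian assumption. Let $k$ be the lowest order at which the moments of the data and of white noise differ. Our first result is that, for any data with $2k+2$ finite moments and any positive truncation time, the ratio of the SDE error to the ODE error tends to zero as $T\to\infty$. Our second result is that, under a Poincaré inequality, these errors are equivalent to $\tilde c\,e^{-2kT}$ and $\hat c\,e^{-kT}$, with positive constants that we identify. This covers all nondegenerate Gaussian mixtures and all log-concave densities. Our third result is a bound at every horizon, of the optimal order $\sqrt d\,e^{-2kT}$, for a class that includes strongly and weakly log-concave data. We also show that the comparison can be reversed, by an arbitrary factor, when the support is disconnected.

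## 1. Introduction

Score-based generative models add noise to the data with a stochastic differential equation (SDE), and generate samples with either the time-reversed SDE or an ordinary differential equation (ODE) that has the same marginals (Song et al., 2021). Their accuracy is limited by initialization, discretization, truncation and score approximation. This paper concerns the *initialization error*. It arises because the forward process is stopped at a finite time $T$, before it has reached the standard Gaussian law.

Pierret and Galerne (2025) solved both backward equations for Gaussian data and computed this error exactly. Their Proposition 4 shows that, for centered Gaussian data, the SDE is at least as accurate as the ODE in 2-Wasserstein distance. They leave the extension to other distributions open, even for Gaussian mixtures, because the closed forms are lost.

Outside the Gaussian case, the Wasserstein results we know of are upper bounds. The initialization term has order $e^{-2T}$ for smooth strongly log-concave data (Gao et al., 2025) and order $e^{-T}$ for weakly log-concave data (Gentiloni-Silveri and Ocello, 2025; Zhang et al., 2026). Upper bounds cannot rank two samplers. They also do not register the effect of centering or whitening the data.

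We show that a single integer governs the initialization error, namely the lowest order $k$ at which a moment of the data differs from the standard Gaussian one. The ODE error has order $e^{-kT}$, and the SDE error has the order of its square. Our contributions are as follows.

- We prove that, for large $T$, the SDE is strictly more accurate than the ODE **for arbitrary data with $2k+2$ moments**, at every positive truncation time (Theorem 1).
- We compute the exact asymptotics of both Wasserstein errors under a Poincaré inequality (Theorem 2).
- We bound the SDE error at every horizon, with optimal dependence on $T$ and on the dimension $d$. The order is $\sqrt d\,e^{-4T}$ for centered data and $\sqrt d\,e^{-6T}$ for whitened data (Theorem 3).
- We extend the all-horizon inequality of Pierret and Galerne to a non-Gaussian class and to any initial law (Proposition 4), and we show that it fails for general data (Proposition 5).

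**Plan of the paper:** Section 2 fixes the notation. Section 3 describes the laws produced by the two samplers and expands them for large $T$. Section 4 derives the Wasserstein errors. Section 5 examines the role of the assumptions, and Section 6 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries: Generative Processes and Hermite Polynomials

Let $p_{\rm data}$ be a probability measure on $\mathbb R^d$ with finite second moment, and let $\gamma=\mathcal N(0,I)$. The forward process is
$$dx_t=-x_t\,dt+\sqrt2\,dw_t,\qquad x_0\sim p_{\rm data},$$
and $p_t$ denotes the law of $x_t$, or its density. A noise schedule $\beta$ only changes the clock, so our results apply to it after replacing each time $t$ by $\int_0^t\beta_s\,ds$. The two generative processes are
$$d\tilde y_s=[\tilde y_s+2\nabla\log p_{T-s}(\tilde y_s)]\,ds+\sqrt2\,dw_s,\qquad \tilde y_0\sim\gamma,\tag{1}$$
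$$d\hat y_s=[\hat y_s+\nabla\log p_{T-s}(\hat y_s)]\,ds,\qquad \hat y_0\sim\gamma.\tag{2}$$
Fix a truncation time $t\in[0,T)$. We write $\tilde p_t$ and $\hat p_t$ for the laws of $\tilde y_{T-t}$ and $\hat y_{T-t}$, defined as limits if $t=0$. Both depend on $T$, and both would equal $p_t$ under the initialization $p_T$. Set
$$\rho=e^{-(T-t)},\qquad \sigma^2=1-\rho^2,\qquad \eta=\rho^2/\sigma^2 .$$
All asymptotics are for $T\to\infty$, with $t$ and the data fixed.

Let $H_\alpha$, $\alpha\in\mathbb N^d$, be the probabilists' Hermite polynomials. The density of $\mathcal N(\rho x,\sigma^2I)$ with respect to $\gamma$ is the symmetric Mehler kernel
$$M_\rho(x,y)=\sigma^{-d}\exp\Big(\frac{2\rho\,x\cdot y-\rho^2(|x|^2+|y|^2)}{2\sigma^2}\Big)=\sum_\alpha\rho^{|\alpha|}\frac{H_\alpha(x)H_\alpha(y)}{\alpha!}.$$
In particular $\mathbb E[H_\alpha(x_T)\mid x_t]=\rho^{|\alpha|}H_\alpha(x_t)$. We define
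$$f=\frac{dp_T}{d\gamma}=\int M_\rho(x,\cdot)\,p_t(dx),\qquad F_n=\sum_{|\alpha|=n}\frac{\mathbb E H_\alpha(x_t)}{\alpha!}H_\alpha ,$$
the latter whenever the moments of order $n$ exist.

A probability measure $\mu$ satisfies a *Poincaré inequality* with constant $\Lambda$ if $\operatorname{Var}_\mu\varphi\le\Lambda\int|\nabla\varphi|^2d\mu$ for all $C^1$ functions $\varphi$. It then has moments of all orders. For $h\in L^1(\mu)$ with mean zero, let
$$\|h\|_{-1,\mu}=\sup\Big\{\int h\varphi\,d\mu:\ \varphi\in C_c^\infty(\mathbb R^d),\ \int|\nabla\varphi|^2d\mu\le1\Big\}.$$
This quantity is positive unless $h=0$ almost everywhere. Norms of matrices and tensors are Hilbert–Schmidt norms.

## 3. Exact SDE and ODE Solutions

We first describe the two samplers for general data. The results of this section are proved in Appendix A.

**Proposition 1 (Solution of the backward SDE).** *Started from $y$, Equation (1) has a unique strong solution. On $[0,T-t]$, its law is obtained by drawing a point $x$ from*
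$$K_y(dx)=\frac{M_\rho(x,y)}{f(y)}\,p_t(dx)$$
*and running an Ornstein–Uhlenbeck bridge from $y$ to $x$. Consequently,*
$$\frac{d\tilde p_t}{dp_t}(x_t)=\mathbb E\Big[\frac1{f(x_T)}\,\Big|\,x_t\Big].\tag{3}$$

To invert the ODE flow, and later to move mass inside the support, we use the following condition.

**Assumption 1 (Regularity).** *The measure $p_t$ has a density that is positive and locally Hölder continuous on a connected open set $U$ with $p_t(U)=1$.*

When $t>0$, **this holds for every data distribution**, with $U=\mathbb R^d$.

**Proposition 2 (Solution of the probability flow ODE).** *There is a continuous process $(u_s)_{0\le s\le\infty}$ such that $u_s\sim p_s$, $u_\infty\sim\gamma$, and $\dot u_s=-u_s-\nabla\log p_s(u_s)$ for $0<s<\infty$. Moreover,*
$$\frac{d\hat p_t}{dp_t}(u_t)=\mathbb E\Big[\frac1{f(u_T)}\,\Big|\,u_t\Big].\tag{4}$$
*Under Assumption 1, there is a Borel map $\Phi$, independent of $T$, such that $u_\infty=\Phi(u_t)$ almost surely.*

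Formulas (3) and (4) apply two different conditional expectations to the same function $1/f$. To expand this function we need moments.

**Assumption 2 (Moments).** *For some integer $k\ge1$, $\mathbb E|x_0|^{2k+2}<\infty$, and $k$ is the lowest order at which a moment of $p_{\rm data}$ differs from the same moment of $\gamma$.*

Since $\gamma$ is determined by its moments, this holds for every $p_{\rm data}\ne\gamma$ with finite moments of all orders. Centered data have $k\ge2$. Whitened data, meaning centered with identity covariance, have $k\ge3$. Under Assumption 2,
$$F_1=\dots=F_{k-1}=0,\qquad F:=F_k\neq0 .$$

**Proposition 3 (Marginals of the generative processes).** *Under Assumption 2,*
$$\frac{d\tilde p_t}{dp_t}=1-\rho^{2k}\Big(F-\int F\,dp_t\Big)+o(\rho^{2k})\quad\text{in }L^{1+1/k}(p_t).\tag{5}$$
*This expansion holds in $L^2(p_t)$ if $\mathbb E|x_0|^{4k}<\infty$. Under Assumptions 1 and 2,*
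$$\frac{d\hat p_t}{dp_t}=1-\rho^k\,F\circ\Phi+o(\rho^k)\quad\text{in }L^2(p_t).\tag{6}$$

**Remark.** To leading order, the initial mismatch is $\rho^kF$. The ODE only rearranges it. The SDE applies the Ornstein–Uhlenbeck semigroup to it a second time, and $F$ is an eigenfunction with eigenvalue $\rho^k$. This is why the exponent doubles.

**Links with related work.** Proposition 1 is the classical $h$-transform description of a reversed diffusion (see Föllmer, 1985). The map $\Phi$ is the inverse of the heat flow map of Kim and Milman (2012). We prove Propositions 1 and 2 only to have them in the generality we need. It is known that matching moments accelerates *forward* smoothing (Chen and Niles-Weed, 2022; Fathi, 2021), and our Hermite expansion follows this idea. To our knowledge, the expansions (5) and (6) of the *generated* laws are new.

## 4. Exact Wasserstein Errors

We now pass from densities to the 2-Wasserstein distance $W_2$. The proofs are in Appendix B.

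**The comparison of the two samplers.** Our first theorem requires neither a functional inequality nor a bound on the score.

**Theorem 1 (The SDE is asymptotically more accurate).** *Under Assumptions 1 and 2,*
$$W_2(\tilde p_t,p_t)=o(\rho^k)\qquad\text{and}\qquad\liminf_{T\to\infty}\rho^{-k}\,W_2(\hat p_t,p_t)>0.$$
*Hence*
$$\frac{W_2(\tilde p_t,p_t)}{W_2(\hat p_t,p_t)}\longrightarrow0.$$
*In particular, this holds at every $t>0$ for every $p_{\rm data}\neq\gamma$ with finite moments of all orders.*

**The exact rates.** A Poincaré inequality makes $W_2$ asymptotically linear in a perturbation of the density. This yields both leading terms.

**Theorem 2 (Exact initialization errors).** *Suppose that $p_{\rm data}\ne\gamma$ and that $p_t$ satisfies Assumption 1 and a Poincaré inequality. Then*
$$W_2(\tilde p_t,p_t)\sim\rho^{2k}\,\Big\|F-\int F\,dp_t\Big\|_{-1,p_t},\qquad W_2(\hat p_t,p_t)\sim\rho^{k}\,\|F\circ\Phi\|_{-1,p_t},$$
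*and both norms are finite and positive.*

The theorem applies to the following data:

- every compactly supported distribution, when $t>0$ (Bardet et al., 2018), including empirical measures and measures on compact manifolds;
- every log-concave density, when $t\ge0$ (Bakry et al., 2014);
- every finite mixture of nondegenerate Gaussians, when $t\ge0$.

For the last class, each component satisfies a Poincaré inequality and dominates a multiple of one common probability measure. The means of a function under the components therefore differ by at most a constant times the sum of its standard deviations, which gives a Poincaré inequality for the mixture.

As a check, let $p_t$ be a centered Gaussian whose covariance has eigenvalues $\lambda_i>0$, not all equal to one. Then $k=2$, and the two constants are
$$\tfrac12\Big(\sum_i\lambda_i^3(\lambda_i-1)^2\Big)^{1/2}\qquad\text{and}\qquad\tfrac12\Big(\sum_i\lambda_i(\lambda_i-1)^2\Big)^{1/2}.$$
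These are the leading terms of the formulas of Pierret and Galerne.

**The error at a finite horizon.** The doubled exponent does not require $T$ to be large compared with the dimension.

**Theorem 3 (Non-asymptotic bound).** *Suppose that $p_t$ and all the measures $K_y$, $y\in\mathbb R^d$, satisfy a Poincaré inequality with constant $\Lambda$. Let $m=\mathbb Ex_t$. Let $\ell\ge2$ be an integer such that $x_t-m$ and $\gamma$ have the same moments of order less than $\ell$; the value $\ell=2$ is always admissible. Set*
$$S^2=d+(\Lambda-2)\,\mathbb E|x_t-m|^2,\qquad \mathcal E=\Lambda^{1/2}|m|\,\eta+(\ell-1)!\,\Lambda^{\ell-1}S\,\eta^{\ell}.$$
*Then $S\le\max(1,\Lambda-1)\sqrt d$, and*
$$W_2(\tilde p_t,p_t)\le\Lambda^{1/2}\mathcal E,\qquad \operatorname{TV}(\tilde p_t,p_t)\le\mathcal E/2 .$$

For example, centered data and $t=0$ give
$$W_2(\tilde p_0,p_{\rm data})\le\frac{\Lambda^{3/2}\max(1,\Lambda-1)\sqrt d}{(e^{2T}-1)^2}.$$

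The measure $K_y$ is $p_t$ reweighted by $\exp(\theta\cdot x-\eta|x|^2/2)$, where $\theta=\rho y/\sigma^2$. This reweighting preserves each of the following classes and does not increase the stated constant. In each case, $\Lambda$ can thus be chosen independently of $T$ and $d$.

1. If $p_t\propto e^{-V-b}$ with $V$ $\alpha$-strongly convex and $b$ bounded, then $\Lambda=e^{\sup b-\inf b}/\alpha$ is admissible (Bakry et al., 2014).
2. If $p_t$ is the convolution of $\mathcal N(0,\delta^2I)$ with a measure on a ball of radius $R$, then $\Lambda=\delta^2e^{4R^2/\delta^2}$ is admissible (Bardet et al., 2018). The reweighting decreases both $\delta$ and $R/\delta$.
3. If $p_t\propto e^{-V}$ is smooth and weakly log-concave, in the sense that $(\nabla V(x)-\nabla V(x'))\cdot(x-x')\ge\alpha|x-x'|^2-b|x-x'|$ with $\alpha>0$, then reflection coupling gives a constant depending only on $\alpha$ and $b$ (Eberle, 2016).

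The order of the bound is optimal in $T$ and $d$ simultaneously. Take $p_{\rm data}=\nu^{\otimes d}$, where $\nu$ is a centered strongly log-concave density on $\mathbb R$ whose first mismatched moment has order $k$. Since $W_2^2$ is additive over products, Theorem 2 gives an error $(\tilde c+o(1))\sqrt d\,\rho^{2k}$ with $\tilde c>0$, uniformly in $d$. This matches Theorem 3 with $\ell=k$.

**The comparison at all horizons.** Theorem 1 concerns large $T$. A standard synchronous coupling gives the following complement, which contains the Gaussian inequality of Pierret and Galerne.

**Proposition 4 (Comparison for any horizon and initial law).** *Suppose that, in some orthonormal coordinates, $p_{\rm data}$ is a product of factors of arbitrary dimensions. Suppose that each factor is a Dirac mass or has a density $e^{-V_i}$, with $V_i\in C^2$ and $a_iI\preceq\nabla^2V_i\preceq2a_iI$ for some $a_i>0$. Then, for any common initial law in (1) and (2) and all $0\le t<T$,*
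$$W_2(\tilde p_t,p_t)\le W_2(\hat p_t,p_t).$$

**Links with related work.** For Gaussian data, the initialization error has also been computed or bounded by Hurault et al. (2026) and Perbost et al. (2026).

For general data, the backward SDE decreases the Kullback–Leibler divergence while an invertible ODE flow preserves it (Nie et al., 2024; Z. Chen et al., 2026). This argument has no Wasserstein counterpart, as Proposition 5 below shows.

Quantitative contraction of the backward SDE is known in Kullback–Leibler and $\chi^2$ divergence under functional inequalities (Y. Chen et al., 2022), and in Fisher divergence (Z. Chen et al., 2026). On the scale of distances, these estimates gain one factor $\rho$. Translates of a Gaussian show that an estimate valid for all initial laws cannot gain more. Combined with the forward rate $\rho^k$, they give at best $\rho^{k+1}$. Theorems 2 and 3 improve on this for every $k\ge2$, and so for all centered data within their scope.

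The proof of Theorem 3 combines two known tools. One is the Stein kernel bound of Courtade et al. (2019), iterated as in Fathi (2021). The other is the expression of derivatives of tilted averages through Appell tensors, which appears in recent work on Poincaré constants (Balasubramanian and Kasiviswanathan, 2026; Li and Zadik, 2026).

## 5. Study of the Assumptions

The results of this section are proved in Appendix C.

**Disconnected supports.** Moving a mass $\rho^{2k}$ across a gap costs order $\rho^k$ in $W_2$. This cancels the advantage of the SDE, and the ranking can then be reversed.

**Proposition 5 (The ODE can be more accurate).** *For every $L>0$ there is a data density on $\mathbb R$, supported by two disjoint compact intervals and smooth and positive on each, such that*
$$W_2(\tilde p_0,p_0)>L\,W_2(\hat p_0,p_0)$$
*for all sufficiently large $T$. For each such $T$, the same inequality holds at all sufficiently small $t>0$.*

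Connectedness therefore cannot be removed from Assumption 1. Even for $t>0$, the comparison cannot hold at all horizons, or beyond a universal horizon.

**Heavy tails.** The exponent $2k+2$ cannot be lowered in the first assertion of Theorem 1.

**Proposition 6 (Necessary moments).** *Let $k\ge1$. If $W_2(\tilde p_t,p_t)=O(\rho^k)$, then $\mathbb E|x_0|^a<\infty$ for every $0<a<2k+2$.*

## 6. Discussion and Limitations

We work in continuous time with the exact score. Unlike Pierret and Galerne, we do not compute discretization errors, and our improvement over the general bounds cited in the introduction concerns only their initialization term. For Gaussian mixtures we obtain the exact leading term of this error, but no closed form at finite $T$.

The horizon beyond which Theorem 1 ranks the samplers is not explicit, and that theorem covers singular data only for $t>0$. The constant $\Lambda$ in Theorem 3 is large when the modes are well separated. We do not know whether a dimension-free bound of this type holds under a Poincaré inequality for $p_t$ alone.

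## 7. Conclusion

At large horizons, the advantage of the backward SDE found for Gaussian data persists for general data, given enough moments and either a positive truncation time or a regular density on a connected set. Under a Poincaré inequality, the first mismatched moment determines both errors, and the SDE has exactly twice the exponent of the ODE. As the tolerance on the initialization error tends to zero, the SDE therefore needs half the horizon.

## References

- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24.
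- Chen, H.-B. and Niles-Weed, J. (2022). Asymptotics of smoothed Wasserstein distances. *Potential Analysis*. arXiv:2005.00738.
- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Chen, Z., Jiang, C. and Wang, Y. (2026). First-order stationarity of reverse diffusions. arXiv:2609.31612.
- Courtade, T., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* arXiv:1703.07707.
- Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166.
- Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.* arXiv:1812.02703.
- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.
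- Gao, X., Nguyen, H. M. and Zhu, L. (2025). Wasserstein convergence guarantees for a general class of score-based generative models. *JMLR*. arXiv:2311.11003.
- Gentiloni-Silveri, M. and Ocello, A. (2025). Beyond log-concavity and score regularity: improved convergence bounds for score-based generative models in $W_2$-distance. arXiv:2501.02298.
- Hurault, S., Moreau, T. and Peyré, G. (2026). Geometry-aware discretization error of diffusion models. arXiv:2605.08392.
- Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- Li, S. and Zadik, I. (2026). Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.
- Nie, S. et al. (2024). The blessing of randomness: SDE beats ODE in general diffusion-based image editing. *ICLR*.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
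- Perbost, A., Bach, F. and Marion, P. (2026). Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052.
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV* 24.
- Pierret, E. and Galerne, B. (2025). Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. *ICML*. arXiv:2405.14250.
- Song, Y. et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Zhang, X., Pang, C. and Wang, X. (2026). Enhanced convergence guarantees of score-based generative models in $\mathcal W_2$-distance beyond log-concavity. arXiv:2610.40308.

## A. Proofs of Section 3

Replacing the data by $p_t$ and the horizon by $T-t$, we may take $t=0$. We do so in all appendices, except where $t$ appears explicitly. We write $\mu=p_0$, take independent $X\sim\mu$ and $Z\sim\gamma$, and set
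$$\rho_s=e^{-s},\qquad\sigma_s^2=1-\rho_s^2,\qquad P_sg(x)=\mathbb E\,g(\rho_sx+\sigma_sZ).$$
The constants $c,C>0$ do not depend on $T$.

### A.1. Proposition 1: Solution of the backward SDE

Let $f_s=dp_s/d\gamma$. The drift in (1) is $-y+2\nabla\log f_{T-s}(y)$. Let $(z_s)$ be the Ornstein–Uhlenbeck process started from $y$. By the symmetry of $M$ and the Chapman–Kolmogorov identity, $f_{T-s}(z_s)/f(y)$ is a positive martingale with mean one on $[0,T)$. By Itô's formula and Girsanov's theorem, the path law with this density solves (1). The drift is locally Lipschitz, so pathwise uniqueness holds and the solution is strong.

On $[0,s]$, the bridge from $y$ to $x$ has density $M_{\rho_{T-s}}(x,z_s)/M_\rho(x,y)$ with respect to the law of $z$. Its average over $K_y(dx)$ is $f_{T-s}(z_s)/f(y)$. This identifies the solution and shows that it has a limit at time $T$, with law $K_y$. Integrating over $y\sim\gamma$ gives
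$$\frac{d\tilde p_0}{d\mu}(x)=\int\frac{M_\rho(x,y)}{f(y)}\gamma(dy)=P_T(1/f)(x),$$
which is (3). ∎

### A.2. Proposition 2: Solution of the probability flow ODE

The field $v_s(x)=-x-\nabla\log p_s(x)$ is smooth for $s>0$, and $\partial_sp_s+\operatorname{div}(p_sv_s)=0$. Tweedie's formula gives
$$v_s(x)=\mathbb E\big[-\rho_sX+\rho_s^2Z/\sigma_s\ \big|\ \rho_sX+\sigma_sZ=x\big].$$
Hence $\int_0^\infty\|v_s\|_{L^2(p_s)}ds<\infty$.

For a continuity equation with a locally Lipschitz and integrable field, the characteristics exist for almost every starting point and transport the solution (Ambrosio et al., 2008, Proposition 8.1.8). Apply this forward and backward from $u_1\sim p_1$. We obtain trajectories on $(0,\infty)$ with $u_s\sim p_s$ and finite expected length. They have almost sure limits $u_0\sim\mu$ and $u_\infty\sim\gamma$. Reweighting them by $1/f(u_T)$ turns the law of $u_T$ into $\gamma$, which proves (4).

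Now suppose that Assumption 1 holds. Fix a point of $U$, near which the density is Hölder with exponent $a\in(0,1]$. The derivatives of the Gaussian kernel have integral zero, and the mass outside a neighborhood of the point contributes an exponentially small term. On a small ball, and for small $s$, it follows that
$$p_s\ge c,\qquad|\nabla p_s|\le C\sigma_s^{a-1},\qquad|\nabla^2p_s|\le C\sigma_s^{a-2}.$$
Thus $|\nabla v_s|\le Cs^{a/2-1}$ on this ball, which is integrable at zero. By Grönwall's lemma, two trajectories with the same limit $u_0\in U$ coincide. The Borel map $u_1\mapsto u_0$ is therefore injective on a Borel set of full measure. Its inverse is Borel by the Lusin–Souslin theorem, and composing this inverse with $u_1\mapsto u_\infty$ defines $\Phi$. ∎

### A.3. Expansion of the reciprocal density

For an integer $N\ge1$, let $A=\sum_{n\le N}\rho^nF_n$. Let $G=\sum_{n\le N}\rho^ng_n$ be the formal power series of $1/A$, truncated at order $N$. Each $g_n$ is a polynomial of degree at most $n$.

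**Lemma 1.** *If $q\ge1$ and $\mathbb E|X|^{Nq}<\infty$, then*
$$\|f-A\|_{L^1(\gamma)}=o(\rho^N),\qquad\|1/f-G\|_{L^q(p_T)}=o(\rho^N).$$

*Proof.* Put $r=(6q)^{-1/2}$ and $\omega(y)=e^{r^2|y|^2}$. For complex $z$ with $|z|\le r/(1+|x|)$ we have $|1-z^2|\ge3/4$. The exponent in $M_z(x,y)$ then has modulus at most
$$\tfrac23\big(2r|y|+r^2+r^2|y|^2\big)\le r^2|y|^2+C.\tag{7}$$
By Cauchy's estimate, the $n$-th Taylor coefficient of $z\mapsto M_z(x,y)$ is bounded by $C\omega(y)\big((1+|x|)/r\big)^n$.

Let $\zeta=\rho(1+|X|)/r$, and split $f=f^\flat+f^\sharp$, where
$$f^\flat(y)=\mathbb E[M_\rho(X,y);\,\zeta\le\tfrac12],\qquad f^\sharp(y)=\mathbb E[M_\rho(X,y);\,\zeta>\tfrac12].$$
We bound the Taylor remainder on $\{\zeta\le\frac12\}$ and the Taylor polynomial on $\{\zeta>\frac12\}$. By dominated convergence,
$$|f^\flat-A|\le C\omega\,\mathbb E\min(\zeta^{N+1},\zeta^N)=o(\rho^N)\,\omega.\tag{8}$$
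Since $\int f^\sharp d\gamma=\mathbb P(\zeta>\frac12)=o(\rho^N)$, the first claim follows.

For small $\rho$, (7) also gives $f\ge f^\flat\ge c/\omega$. Moreover $|G|\le C\omega$ and $|1-GA|\le C\rho^{N+1}\omega$. Together with (8), this yields $|1-Gf^\flat|\le o(\rho^N)\,\omega^2$. Now write
$$\frac1f-G=\frac{1-Gf^\flat}{f}-G\,\frac{f^\sharp}{f}.$$
Using $(f^\sharp/f)^qf\le f^\sharp$, we obtain
$$\int\Big|\frac1f-G\Big|^qf\,d\gamma\le o(\rho^{Nq})\int\omega^{3q-1}d\gamma+C\int|G|^qf^\sharp\,d\gamma .$$
The first integral on the right is finite, because $(3q-1)r^2<1/2$. Since $|G(y)|\le C(1+|y|)^N$, the second one is
$$\mathbb E\big[|G(\rho X+\sigma Z)|^q;\,\zeta>\tfrac12\big]\le C\,\mathbb E\big[\zeta^{Nq};\,\zeta>\tfrac12\big]=o(\rho^{Nq}).\qquad∎$$

### A.4. Proposition 3: Marginals of the generative processes

For the SDE, take $N=2k$ and $q=1+1/k$, so that $Nq=2k+2$. If the moment of order $4k$ is finite, we may take $q=2$ instead. We have
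$$G=1-\sum_{n=k}^{2k}\rho^nF_n+\rho^{2k}F^2.$$
The operator $P_T$ is a contraction from $L^q(p_T)$ to $L^q(\mu)$. By (3) and Lemma 1,
$$\frac{d\tilde p_0}{d\mu}=1-\sum_{n=k}^{2k}\rho^{2n}F_n+\rho^{2k}P_T(F^2)+o(\rho^{2k})\quad\text{in }L^q(\mu).$$
Polynomials of degree at most $2k$ belong to $L^q(\mu)$. Expanding $F^2$ in Hermite polynomials gives $P_T(F^2)=\int F^2d\gamma+O(\rho)$ in this space. Finally,
$$\int F^2d\gamma=\sum_{|\alpha|=k}\frac{(\mathbb EH_\alpha(X))^2}{\alpha!}=\int F\,d\mu,$$
and (5) follows.

For the ODE, take $N=k$ and $q=2$. Lemma 1 gives
$$1/f(u_T)=1-\rho^kF(u_T)+o(\rho^k)\quad\text{in }L^2.$$
We have $F(u_T)\to F(u_\infty)$ almost surely, and $\int F^2dp_T\to\int F^2d\gamma$. The convergence therefore holds in $L^2$. Conditioning on $u_0$ and using $u_\infty=\Phi(u_0)$ proves (6). ∎

## B. Proofs of Section 4

### B.1. Two lemmas on the Wasserstein distance

The first lemma is a dual form of the Benamou–Brenier inequality. Parts (a) and (b) of the second are versions of the classical linearization of $W_2$ (Otto and Villani, 2000; Peyre, 2018).

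**Lemma 2.** *Let $(\nu_s)_{a\le s<b}$, with $b\le\infty$, be probability measures with finite second moments that converge weakly to $\nu_b$ as $s\to b$. Suppose that, for every $\varphi\in C_c^\infty$, the map $s\mapsto\int\varphi\,d\nu_s$ is $C^1$ and*
$$\Big|\frac d{ds}\int\varphi\,d\nu_s\Big|\le c(s)\,\|\nabla\varphi\|_{L^2(\nu_s)},$$
*where $c\ge0$ is continuous. Then $W_2(\nu_a,\nu_b)\le\int_a^bc(s)\,ds$.*

*Proof.* By lower semicontinuity of $W_2$, it suffices to treat compact subintervals. After adding an arbitrarily small constant to $c$ and changing time, we may assume $c\equiv1$. For a test function $\varphi(s,x)$ on $(a,b)\times\mathbb R^d$ that is a finite sum of products, integration by parts in $s$ gives
$$\Big|\iint\partial_s\varphi\,d\nu_s\,ds\Big|\le(b-a)^{1/2}\Big(\iint|\nabla\varphi|^2d\nu_s\,ds\Big)^{1/2}.$$
By density, this holds for all test functions. The Riesz theorem provides a field $v$ with $\partial_s\nu_s+\operatorname{div}(\nu_sv_s)=0$ and $\iint|v|^2d\nu_s\,ds\le b-a$. Such a curve satisfies $W_2(\nu_a,\nu_b)\le\int\|v_s\|_{L^2(\nu_s)}ds$ (Ambrosio et al., 2008, Theorem 8.3.1), and this integral is at most $b-a$. ∎

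**Lemma 3.** *Let $\nu_\varepsilon=(1+\varepsilon h_\varepsilon)\mu$ be probability measures, and let $\varepsilon\downarrow0$.*

*(a) If $h_\varepsilon\to h$ in $L^1(\mu)$, then $\liminf\varepsilon^{-1}W_2(\nu_\varepsilon,\mu)\ge\|h\|_{-1,\mu}$.*

*(b) If $\mu$ satisfies a Poincaré inequality and $h_\varepsilon\to h$ in $L^2(\mu)$, then $\varepsilon^{-1}W_2(\nu_\varepsilon,\mu)\to\|h\|_{-1,\mu}<\infty$.*

*(c) If $\mu$ satisfies Assumption 1 and $h_\varepsilon\to h$ in $L^1((1+|x|^2)\mu)$, then $W_2(\nu_\varepsilon,\mu)^2=o(\varepsilon)$.*

*Proof.* Write $W=W_2(\nu_\varepsilon,\mu)$. The functions $h_\varepsilon$ and $h$ have mean zero.

(a) For $\varphi\in C_c^\infty$, Taylor's formula under an optimal coupling gives
$$\varepsilon\int h_\varepsilon\varphi\,d\mu\le\|\nabla\varphi\|_{L^2(\mu)}W+\tfrac12\|\nabla^2\varphi\|_\infty W^2 .$$
Divide by $\varepsilon$ and pass to the limit along any subsequence on which $W/\varepsilon$ has a finite limit. Then take the supremum over $\varphi$.

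(b) By the Poincaré inequality and the Riesz theorem, there is a bounded linear map $g\mapsto w_g$, from the mean-zero functions of $L^2(\mu)$ to $L^2(\mu;\mathbb R^d)$, such that
$$\int g\varphi\,d\mu=\int w_g\cdot\nabla\varphi\,d\mu\quad(\varphi\in C_c^\infty),\qquad\|w_g\|_{L^2(\mu)}=\|g\|_{-1,\mu}.$$
Apply Lemma 2 to the curve $(1+s\varepsilon h_\varepsilon)\mu$, $0\le s<1$. With the Cauchy–Schwarz inequality, this gives
$$\frac W\varepsilon\le\int_0^1\Big(\int\frac{|w_{h_\varepsilon}|^2}{1+s\varepsilon h_\varepsilon}\,d\mu\Big)^{1/2}ds.$$
The denominator is at least $1-s$ and tends to one in probability, while $w_{h_\varepsilon}\to w_h$ in $L^2(\mu)$. The integrand in $s$ thus tends to $\|h\|_{-1,\mu}$ and is dominated by $C(1-s)^{-1/2}$. Together with (a), this proves the claim.

(c) Fix $\delta>0$. Choose a bounded function $g$, with mean zero and compact support in $U$, such that $\int(1+|x|^2)|h-g|\,d\mu\le\delta$. The inequality $W_2(\nu,\nu')^2\le2\int|x|^2d|\nu-\nu'|$ (Villani, 2009, Theorem 6.15) gives
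$$W_2\big(\nu_\varepsilon,(1+\varepsilon g)\mu\big)^2\le2\varepsilon\,(\delta+o(1)).$$
Since $U$ is connected, the support of $g$ lies in a smooth, bounded, connected open set $\Omega$ with $\overline\Omega\subset U$. On $\Omega$, the density of $\mu$ lies between two positive constants, so $\mu(\cdot\mid\Omega)$ satisfies a Poincaré inequality. Apply (b) to this measure and leave the mass outside $\Omega$ in place. This gives $W_2((1+\varepsilon g)\mu,\mu)=O(\varepsilon)$. Hence $\limsup W^2/\varepsilon\le2\delta$, and $\delta$ is arbitrary. ∎

### B.2. Proof of Theorems 1 and 2

Under Assumption 2, $1+|x|^2$ belongs to $L^{k+1}(\mu)$, the dual of $L^{1+1/k}(\mu)$. By Hölder's inequality, (5) holds in $L^1((1+|x|^2)\mu)$. Lemma 3(c) with $\varepsilon=\rho^{2k}$ gives $W_2(\tilde p_0,\mu)=o(\rho^k)$.

By (6) and Lemma 3(a) with $\varepsilon=\rho^k$,
$$\liminf\rho^{-k}W_2(\hat p_0,\mu)\ge\|F\circ\Phi\|_{-1,\mu}.$$
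This norm is positive, because $F\circ\Phi(X)$ has the law of $F(Z)$ and $F\ne0$. Theorem 1 follows.

Under a Poincaré inequality all moments are finite. Assumption 2 then holds, and (5) and (6) are both valid in $L^2(\mu)$. Lemma 3(b) gives the two limits and their finiteness. The SDE constant is positive because $F$ is a nonconstant polynomial and $\mu$ has a density. This proves Theorem 2. ∎

### B.3. Proof of Theorem 3

For a bounded Borel function $\varphi$, let $\psi(y)=\int\varphi\,dK_y$. We gain one factor $\rho^\ell$ from the derivatives of $\psi$, and a second one from the matching moments.

**Step 1: derivatives of $\psi$.** We claim that, for $n\ge1$,
$$|\nabla^n\psi(y)|\le n!\,\Lambda^{n/2}(\rho/\sigma^2)^n\,(\operatorname{Var}_{K_y}\varphi)^{1/2}.\tag{9}$$
Fix $y$ and define the Appell tensors
$$\mathsf A_n(x)=\nabla_\theta^n\,\frac{e^{\theta\cdot x}}{\int e^{\theta\cdot x'}K_y(dx')}\bigg|_{\theta=0}.$$
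The measure $K_{y+y'}$ is the exponential tilt of $K_y$ by $\theta=\rho y'/\sigma^2$. Hence
$$\nabla^n\psi(y)=(\rho/\sigma^2)^n\int\varphi\,\mathsf A_n\,dK_y .$$
We have $\mathsf A_0=1$, and $\int\mathsf A_n\,dK_y=0$ for $n\ge1$.

Differentiating the generating function in $x_i$ multiplies it by $\theta_i$. For a symmetric $n$-tensor $J$ with slices $J_i=J(e_i,\cdot)$, this gives $\partial_i\langle J,\mathsf A_n\rangle=n\langle J_i,\mathsf A_{n-1}\rangle$. By the Poincaré inequality for $K_y$ and induction on $n$,
$$\int\langle J,\mathsf A_n\rangle^2dK_y\le\Lambda n^2\sum_i\int\langle J_i,\mathsf A_{n-1}\rangle^2dK_y\le\Lambda^n(n!)^2|J|^2.$$
The Cauchy–Schwarz inequality and a supremum over $|J|=1$ prove (9). In particular, all derivatives of $\psi$ are bounded.

**Step 2: use of the matching moments.** Let $\mathcal L=\Delta-x\cdot\nabla$. We claim that, for smooth $g$ with bounded derivatives,
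$$|\mathbb E\,\mathcal Lg(X)|\le|m|\,\|\nabla g\|_{L^2(\mu)}+S\,\Lambda^{(\ell-2)/2}\,\|\nabla^\ell g\|_{L^2(\mu)}.\tag{10}$$
Put $\bar X=X-m$ and $v=\mathbb E|\bar X|^2$, so that $v\le\Lambda d$. Consider smooth vector fields $w$ whose derivatives have polynomial growth, and set
$$\mathcal D(w)=\mathbb E[\operatorname{div}w(X)-\bar X\cdot w(X)].$$
The Poincaré inequality for $\mu$ gives $|\mathbb E\,\bar X\cdot w(X)|\le(\Lambda v)^{1/2}\|\nabla w\|_{L^2(\mu)}$. By the Riesz theorem, there is a matrix field $\tau$ with
$$\mathbb E\,\bar X\cdot w(X)=\mathbb E\langle\tau,\nabla w\rangle,\qquad\mathbb E|\tau|^2\le\Lambda v .$$
Taking $w(x)=x$ gives $\mathbb E\operatorname{tr}\tau=v$. Therefore $\mathbb E|I-\tau|^2\le d-2v+\Lambda v=S^2$, and
$$|\mathcal D(w)|\le S\,\|\nabla w\|_{L^2(\mu)}.$$
The stated bound on $S$ follows from $0\le v\le\Lambda d$.

If $\pi$ is a polynomial field of degree at most $\ell-2$, then $\mathcal D(\pi)$ involves only moments of $\bar X$ of order less than $\ell$. It therefore vanishes, by Gaussian integration by parts. Choose the coefficients of $\pi$, from the highest degree downward, so that $\mathbb E\nabla^j(w-\pi)(X)=0$ for $0\le j\le\ell-2$. Applying the Poincaré inequality $\ell-2$ times,
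$$|\mathcal D(w)|=|\mathcal D(w-\pi)|\le S\,\Lambda^{(\ell-2)/2}\|\nabla^{\ell-1}w\|_{L^2(\mu)}.$$
Since $\mathbb E\,\mathcal Lg(X)=\mathcal D(\nabla g)-m\cdot\mathbb E\nabla g(X)$, this proves (10).

**Step 3: interpolation between the two initial laws.** Keep $K$ fixed, and define
$$\nu_s=\int K_y\,p_s(dy),\qquad s\ge T.$$
Then $\nu_T=\mu$, and $\nu_s\to\tilde p_0$ weakly as $s\to\infty$. The covariance of $K_y$ is at most $\Lambda I$, so its mean is Lipschitz in $y$. Each $\nu_s$ therefore has a finite second moment.

We have
$$\frac d{ds}\int\varphi\,d\nu_s=\mathbb E\,\mathcal LP_s\psi(X),\qquad\|\nabla^nP_s\psi\|_{L^2(\mu)}\le e^{-ns}\|\nabla^n\psi\|_{L^2(p_s)},$$
where the inequality follows from $\nabla^nP_s=e^{-ns}P_s\nabla^n$ and Jensen's inequality. Applying (10) to $g=P_s\psi$, and then (9), gives
$$\Big|\frac d{ds}\int\varphi\,d\nu_s\Big|\le c_0(s)\Big(\int\operatorname{Var}_{K_y}\varphi\;p_s(dy)\Big)^{1/2},\tag{11}$$
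where
$$c_0(s)=\Lambda^{1/2}|m|\,\frac{\rho e^{-s}}{\sigma^2}+\ell!\,\Lambda^{\ell-1}S\,\Big(\frac{\rho e^{-s}}{\sigma^2}\Big)^{\ell},\qquad\int_T^\infty c_0(s)\,ds=\mathcal E.$$
For $\varphi\in C_c^\infty$, the last factor in (11) is at most $\Lambda^{1/2}\|\nabla\varphi\|_{L^2(\nu_s)}$, and Lemma 2 gives the Wasserstein bound. For an indicator function, that factor is at most $1/2$, and $\int\varphi\,d\nu_s=\int\psi\,dp_s\to\int\varphi\,d\tilde p_0$. Integrating (11) gives the total variation bound. ∎

### B.4. Proof of Proposition 4

Both drifts split along the factors, so consider one factor with $aI\preceq\nabla^2V\preceq2aI$. Put $\eta_s=\rho_s^2/\sigma_s^2$. Differentiating under the integral gives
$$-\nabla^2\log p_s(y)=\sigma_s^{-2}\big(I-\eta_s\operatorname{Cov}(x_0\mid x_s=y)\big).$$
By the Cramér–Rao and Brascamp–Lieb inequalities, the covariance lies between $(2a+\eta_s)^{-1}I$ and $(a+\eta_s)^{-1}I$. With $a_s=a/(\rho_s^2+a\sigma_s^2)$, it follows that
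$$a_sI\preceq-\nabla^2\log p_s\preceq\frac{2a}{\rho_s^2+2a\sigma_s^2}\,I\preceq2a_sI.$$
For a Dirac factor, the two outer bounds hold with $a_s=\sigma_s^{-2}$.

The Jacobian of the SDE drift is thus at most $(1-2a_s)I$, and the Jacobian of the ODE drift is at least $(1-2a_s)I$. Start both equations from the same two points, and drive the two SDE solutions by one Brownian motion. By Grönwall's lemma, in each factor the distance between the SDE solutions is at most the distance between the ODE solutions. Summing the squares gives the same comparison in $\mathbb R^d$. It extends to $t=0$ by continuity.

By disintegration, any coupling of $\hat p_t$ and $p_t$ is the image, under the ODE flow, of a coupling of the initial law and $p_T$. Running the two SDE solutions from the latter gives a coupling of $\tilde p_t$ and $p_t$ whose cost is no larger. ∎

## C. Proofs of Section 5

### C.1. Proof of Proposition 5

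**The data.** Let $\xi$ be obtained by centering a variable with density $(2+x)/4$ on $[-1,1]$. Denote its variance by $v$. Its third moment is $\kappa=\frac1{108}-\frac1{15}\ne0$. Let $\xi'$ be uniform and centered, with variance $v'=v+\kappa/(3a)$. Take $a$ large enough that $v'>0$ and that the supports of $a+\xi$ and $-a+\xi'$ lie in $(0,\infty)$ and $(-\infty,0)$ respectively.

The equal mixture of these two laws has mean zero and third moment $\frac12[3a(v-v')+\kappa]=0$. Its two components have different second moments. Dilate it to have variance $1+\theta$, where $0<\theta\le1$, and call the result $\mu$. Then
$$k=2,\qquad F(x)=\tfrac\theta2(x^2-1),\qquad F_1=F_3=0.$$
The constants $c,C$ below do not depend on $\theta$.

**The SDE error.** By (5),
$$\tilde p_0((0,\infty))-\tfrac12=-\tfrac\theta2\,\rho^4\,\mathbb E[X^2-\mathbb EX^2;\,X>0]+o(\rho^4).$$
The expectation is bounded away from zero, uniformly in $\theta$. Since $\tilde p_0\ll\mu$, any coupling must move the excess mass across the gap. Hence $W_2(\tilde p_0,\mu)\ge c\sqrt\theta\,\rho^2$ for large $T$.

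**The ODE error.** Let $\Gamma_s$ and $\Gamma$ be the distribution functions of $p_s$ and $\gamma$, and let $Q$ be the quantile function of $\mu$. It is bounded, and it is Lipschitz on $(0,\frac12)$ and on $(\frac12,1)$, uniformly in $\theta$. The flow keeps $\Gamma_s(u_s)$ constant. Hence $Q(\Gamma_T(Z))\sim\hat p_0$, while $Q(\Gamma(Z))\sim\mu$. If $z_T$ is the median of $p_T$, this coupling gives
$$W_2(\hat p_0,\mu)^2\le C\,\|\Gamma_T-\Gamma\|_\infty^2+C\,|\Gamma(z_T)-\tfrac12|.$$
By Lemma 1, $f=1+\rho^2F+\rho^4F_4+o(\rho^4)$ in $L^1(\gamma)$. Thus $\|\Gamma_T-\Gamma\|_\infty\le\theta\rho^2$ for large $T$. The polynomials $F$ and $F_4$ are even and have $\gamma$-mean zero, so $\Gamma_T(0)=\frac12+o(\rho^4)$. For large $T$ the densities $p_T$ are uniformly bounded below near zero, so $z_T=o(\rho^4)$. It follows that $W_2(\hat p_0,\mu)\le C\theta\rho^2$ for large $T$. A sufficiently small $\theta$ gives the first claim.

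**Positive truncation times.** Fix a large $T$, so that $1/f(u_T)\in L^2$ by Lemma 1. As $t\to0$, we have $u_t\to u_0$ almost surely with bounded moments of every order, and hence in $L^4$. Therefore
$$W_2(\hat p_t,\hat p_0)^2\le\mathbb E\big[|u_t-u_0|^2/f(u_T)\big]\to0,\qquad W_2(p_t,p_0)\to0.$$
The ODE error is thus continuous at $t=0$. The SDE error is lower semicontinuous there, because $\tilde p_t\to\tilde p_0$ weakly. The strict inequality persists for small $t>0$. ∎

### C.2. Proof of Proposition 6

Choose $R_0$ with $\mu(|x|\le R_0)\ge1/2$. Let $R\ge4R_0$ and $|y|\le\rho R/4$. Then $|y-\rho x|\ge3\rho R/4$ when $|x|>R$, and $|y-\rho x|\le\rho R/2$ when $|x|\le R_0$. Since $K_y(dx)\propto e^{-|y-\rho x|^2/(2\sigma^2)}\mu(dx)$,
$$K_y(|x|>R)\le2e^{-5\rho^2R^2/32}.$$
Adding the Gaussian tail $\gamma(|y|>\rho R/4)$ gives $\tilde p_0(|x|>R)\le Ce^{-c\rho^2R^2}$. Consequently,
$$W_2(\tilde p_0,\mu)^2\ge R^2\big(\mu(|x|>2R)-Ce^{-c\rho^2R^2}\big).$$
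Take $\rho=(\log R)/R$. For large $R$, the hypothesis yields
$$\mu(|x|>2R)\le C\,R^{-2k-2}(\log R)^{2k}.$$
All moments of order less than $2k+2$ are therefore finite. A moment of $p_t$ is finite exactly when the same moment of $p_{\rm data}$ is, so this proves the claim for every $t$. ∎
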